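# The Capacity of Scalar and Rank-One Gaussian Channels under Block Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an additive noise channel in which the law of the entire noise block is known only to lie within Wasserstein-∞ distance $r\sqrt n$ of a nondegenerate i.i.d. Gaussian law. Equivalently, a jammer of power $r^2$ sees the Gaussian noise and the code, but not the transmission. The encoder and decoder share no randomness, and the error probability is averaged over messages. We determine the capacity at all powers and radii for scalar channels, and more generally for rank-one channel matrices with any nominal covariance. In the scalar case with nominal variance $\sigma^2$, the least power that supports rate $R>0$ is
$$\max\Big\{(\sigma+r)^2(e^{2R}-1),\;\; r^2+4\sigma(\sigma+r)\sinh R-\sigma^2(1-e^{-2R})\Big\}.$$
The first term is the compound formula of Malik, Kargin, Kostina and Hassibi for i.i.d. noise. The second makes the capacity rise continuously from zero, whereas that of the classical Gaussian arbitrarily varying channel jumps. The converse rests on a transport inequality: any code that can be decoded in Gaussian noise can also be partly hidden in it. For matrices of higher rank we give bounds that locate the positivity threshold exactly and meet at high power.

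*Keywords:* distributionally robust coding, Wasserstein distance, compound channel, arbitrarily varying channel, symmetrization, transport inequality.

## I. Introduction

### A. Literature context

Malik, Kargin, Kostina and Hassibi [1] proposed Wasserstein balls as a bridge between stochastic and worst-case models in Shannon theory. They computed the compound capacity [2] for i.i.d. noise whose marginal lies in a Wasserstein-2 ball around a Gaussian. For a scalar channel with power $B$, nominal variance $\sigma^2$ and radius $r$, it is $\frac12\log(1+B/(\sigma+r)^2)$.

In that model the noise is memoryless at every radius. In the control problems that motivated it, the ball surrounds the law of the whole disturbance trajectory [3], so the perturbation can have memory and can be tailored to the design. The corresponding coding question is what rate survives a perturbation of the law of the whole noise block. Recent work on almost-i.i.d. channels shows that capacity is unchanged by certain perturbations whose size per letter vanishes [4], [5]. Here the size per letter is a fixed positive number.

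Block perturbations lead to arbitrarily varying channels (AVCs). Hughes and Narayan [6] found the capacity of the Gaussian AVC with shared randomness. Csiszár and Narayan [7] showed that without shared randomness the capacity keeps that value if the transmitter is stronger than the jammer, and is zero otherwise. The same dichotomy holds for colored noise [8], although it can fail for discrete AVCs with state constraints [9]. In these works the jammer does not see the channel noise. Other Gaussian models let it see an interference that the encoder also knows [10], or a noisy copy of the codeword [11].

A Wasserstein ball gives the jammer the noise itself. It can then search the codebook for a word that the noise already resembles, and pay only for completing the imitation. The search is more productive when the codebook is larger, so the cost of imitation depends on the rate. A converse must bound this cost for every reliable code, whatever its geometry.

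### B. Contributions

Theorem 1 gives the capacity without shared randomness over a block Wasserstein-∞ ball with a Gaussian center, for every channel matrix of rank one. To our knowledge it is new even for scalar channels. As the power grows, the capacity is first zero, then strictly between zero and the formula of [1], and finally equal to that formula. Theorem 2 shows that all three regimes occur for every nonzero matrix. For rank two or more, we do not determine the capacity in the middle regime.

The main tool is Lemma 1, which couples an arbitrary decodable code to white noise through the innovation process of its own estimation filter. Brownian couplings are an established route to transport bounds [12], [13]. Bounds in terms of entropy power appear in [14], and integrated estimation error is compared with Gaussian correlation in [15]. Our problem has an additional requirement: the remainder of the forged noise must be independent of the imitated codeword. Lemma 1 meets it with the constant that matches achievability.

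The matching code spends part of its power on a label of zero rate. Using one layer of a code as a key for another appears in [16]. Our label may be too weak to decode alone, so the decoder weighs both layers together. The symmetrization argument and the codebook concentration argument are adapted from [7], [9].

*Notation.* Logarithms are natural and $x^+=\max\{x,0\}$. A block of $n$ vectors in $\mathbb R^d$ is a $d\times n$ matrix. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ for the Frobenius inner product, norm and distance, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the determinant. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$. The vector $\Xi$ is standard Gaussian and independent of everything else. For $1\le p\le\infty$, $\mathsf W_p(P_Z,P_{Z'})$ is the least $L^p$ norm of $\|Z-Z'\|$ over all couplings. The Bures–Wasserstein distance is given by
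$$\operatorname{BW}(\Sigma,\Sigma')^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}\big[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big].$$

## II. Main results

Fix a nonzero $H\in\mathbb R^{d\times d}$, a covariance $\Sigma_\circ\succ0$, and $B,r>0$. The nominal noise $G\in\mathbb R^{d\times n}$ has i.i.d. $\mathcal N(0,\Sigma_\circ)$ columns. A message $W$, uniform on $M$ values, is encoded as $X$ with $\mathbb E\|X\|^2\le nB$. The decoder forms $\widehat W$ from
$$Y=HX+Z,\qquad P_Z\in\mathcal S_n(r):=\{P:\mathsf W_\infty(P,P_G)\le r\sqrt n\},\tag{1}$$
where $Z$ is independent of $(W,X)$. Thus $Z=G+S$, where $S$ may depend on $G$ and $\|S\|^2\le nr^2$ almost surely. The encoder and decoder may use private randomness, but share none.

A rate $R$ is achievable if there are codes with $M\ge e^{nR}$ and
$$\sup_{P_Z\in\mathcal S_n(r)}\mathbb P[\widehat W\ne W]\to0 .$$
The capacity $C(B,r)$ is the supremum of the achievable rates.

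For comparison with i.i.d. noise, put $\mathcal B=\{\Sigma\succeq0:\operatorname{BW}(\Sigma,\Sigma_\circ)\le r\}$ and
$$f(K,\Sigma)=\tfrac12\log\frac{|K+\Sigma|}{|\Sigma|},\qquad J(K)=\inf_{\Sigma\in\mathcal B,\ \Sigma\succ0}f(K,\Sigma).$$
The function $f$ is concave in $K$ and convex in $\Sigma$. By the minimax theorem, the formula of [1] can therefore be written as
$$C^{\rm iid}(B,r)=\max_{Q\succeq0,\ \operatorname{tr}Q\le B}J(HQH^T).$$

### A. Rank-One Channels

Let $H=gv^T$ with $\|v\|=1$. Define
$$N=\sup_{\Sigma\in\mathcal B,\ \Sigma\succ0}\frac1{g^T\Sigma^{-1}g},\qquad P_R=N(e^{2R}-1),$$
$$\mathcal E_R=\{a\in\mathbb R^d:a^T\Sigma_\circ^{-1}a\le1-e^{-2R}\},$$
$$\Phi(P,R)=\max_{a\in\mathcal E_R}\big(2\sqrt P\langle g,a\rangle-\|a\|^2\big)=P\|g\|^2-\operatorname{dist}(\sqrt P g,\mathcal E_R)^2.\tag{2}$$
Here $N$ is the worst effective noise variance, and $P_R$ is the power that rate $R$ requires at that variance. The quantity $\Phi$ will be the power that the jammer saves by seeing the noise.

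**Theorem 1 (Capacity over a block Wasserstein ball).** *Let $H=gv^T$ have rank one. If $\|g\|^2B\le r^2$, then $C(B,r)=0$. Otherwise $C(B,r)$ is the largest $R$ such that*
$$P_R\le B\qquad\text{and}\qquad \|g\|^2B-\Phi(P_R,R)\ge r^2.\tag{3}$$
*Every smaller rate is achieved by deterministic codes in which each codeword has energy at most $nB$.*

*Proof:* Enlarging the Gaussian noise forces the first condition. Imitating a codeword by means of Lemma 1 forces the second. A two-layer code shows that the two conditions suffice. The details are in Section III. ∎

Consider the scalar channel $d=1$, $H=1$, $\Sigma_\circ=\sigma^2$. Then $N=(\sigma+r)^2$, and at $P=P_R$ the maximizer in (2) is $a=\sigma\sqrt{1-e^{-2R}}$. Conditions (3) become
$$B\ge\max\Big\{(\sigma+r)^2(e^{2R}-1),\;\; r^2+4\sigma(\sigma+r)\sinh R-\sigma^2(1-e^{-2R})\Big\}.\tag{4}$$
Let $B_\star>r^2$ be the unique solution of
$$\sqrt{B_\star}\,\Big(1-\frac{\sigma}{\sqrt{B_\star+(\sigma+r)^2}}\Big)=r .$$
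Testing the second condition of (3) at $P_R=B$ gives three regimes.

1. If $B\le r^2$, then $C=0$.
2. If $r^2<B<B_\star$, then $0<C<C^{\rm iid}$, and $C$ is the rate at which the second term of (4) equals $B$. It leaves zero with slope $1/(2\sigma(\sigma+2r))$ in $B$.
3. If $B\ge B_\star$, then $C=C^{\rm iid}=\frac12\log(1+B/(\sigma+r)^2)$.

For example, $\sigma=r=1$ gives $B_\star\approx2.66$. At $B=1.2$ the capacity is about $0.033$ nats, against $0.131$ for i.i.d. noise. As $\sigma\to0$ the middle regime closes, and the jump of [7] reappears.

The scalar case also explains the choice of $\mathsf W_\infty$ in (1).

- By the law of large numbers, each i.i.d. law allowed in [1] is at vanishing total variation distance from $\mathcal S_n(r')$, for every $r'>r$.
- If $\mathsf W_\infty$ is replaced by $\mathsf W_p$ with $p$ fixed and finite, the capacity is zero, as for the average jamming constraint in [6]. Indeed, for any $t>0$ the ball contains the noise that equals $(1+t)G$ with a small probability independent of $n$, and equals $G$ otherwise.
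- If it is replaced by $\mathsf W_{p_n}$ with $p_n\to\infty$, however slowly, the capacity is again given by (4). That ball contains $\mathcal S_n(r)$. By Markov's inequality its members are within $(r/r')^{p_n}$ of $\mathcal S_n(r')$ in total variation, and the capacity given by (4) is continuous in $r$.

### B. General Channel Matrices

For $A\in\mathbb R^{d\times d}$ with $AA^T\prec\Sigma_\circ$, let
$$\Psi(A)=\tfrac12\log\frac{|\Sigma_\circ|}{|\Sigma_\circ-AA^T|},\qquad\mathcal A_R=\{A:AA^T\prec\Sigma_\circ,\ \Psi(A)\le R\}.$$
The map $A\mapsto\Sigma_\circ-AA^T$ is concave in the Löwner order, and $-\log|\cdot|$ is convex and decreasing. Hence $\Psi$ is convex, and $\mathcal A_R$ is compact and convex.

**Theorem 2 (Bounds for any rank).** *Let $H\ne0$, and let $\sigma^2$ be the least eigenvalue of $\Sigma_\circ$. Then*
$$C(B,r)\le\min\Big\{C^{\rm iid}(B,r),\ \frac{(\|H\|_{\rm op}^2B-r^2)^+}{2\sigma^2}\Big\}.\tag{5}$$
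*The capacity is positive if and only if $\|H\|_{\rm op}^2B>r^2$. It equals $C^{\rm iid}(B,r)$ whenever*
$$2\sigma^2C^{\rm iid}(B,r)>\big(r+\sqrt{\operatorname{tr}\Sigma_\circ}\big)^2,$$
*and hence for all sufficiently large $B$.*

*Proof:* The three lemmas of Section III-A apply at any rank. Appendix B combines them. ∎

In particular, for every $H\neq0$ there is an interval of powers on which $0<C<C^{\rm iid}$.

## III. Proof of Theorem 1

### A. Useful Results

We use three published facts.

**(F1)** [17], [18] The quantity $\operatorname{BW}(\Sigma,\Sigma')^2$ is the minimum of $\mathbb E\|U-U'\|^2$ over pairs with second-moment matrices $\Sigma$ and $\Sigma'$. A centered jointly Gaussian pair attains it, and $\operatorname{BW}$ is a continuous metric. Mixing pairs shows that $\operatorname{BW}^2$ is convex, so $\mathcal B$ is compact and convex. Choosing a uniformly random column shows that any two blocks satisfy
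$$\operatorname{BW}(zz^T/n,\ z'z'^T/n)\le\|z-z'\|/\sqrt n .$$

**(F2)** [19], [20] Let $U\in\mathbb R^n$ have finite second moment, and let $\beta$ be an independent standard Brownian motion. Put $O_t=tU+\beta_t$ and $\widehat U_t=\mathbb E[U\mid O_s,\ s\le t]$. Then the innovation $\bar\beta_t=O_t-\int_0^t\widehat U_s\,ds$ is a standard Brownian motion, and
$$I(U;U+\Xi/\sqrt t)=\tfrac12\int_0^t\mathbb E\|U-\widehat U_s\|^2\,ds .$$

**(F3)** [21] Independent vectors in $\mathbb R^n$ with densities and finite entropies satisfy the entropy power inequality $e^{2h(U+U')/n}\ge e^{2h(U)/n}+e^{2h(U')/n}$.

**Lemma 1 (A decodable code can be partly hidden in noise).** *Let $N,R>0$ be arbitrary and put $P=N(e^{2R}-1)$. Suppose that $U\in\mathbb R^n$ has finite second moment and $I(U;U+\sqrt N\,\Xi)\ge nR$. Let $\beta$ be a Brownian motion independent of $U$. For every $c\in(0,1]$ there are a function $V_1$ of $\beta$ alone and a function $G_1$ of $(U,\beta)$ such that $G_1\sim\mathcal N(0,c^2(N+P)I_n)$ and*
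$$\mathbb E\|U+V_1-G_1\|^2\le\mathbb E\|U\|^2-n(2c-c^2)P.\tag{6}$$

*Proof:* Use the notation of (F2). Put $T=1/N$ and $\mu(t)=\frac1n\mathbb E\|U-\widehat U_t\|^2$.

The hypothesis says that $e^{2h(U+\sqrt N\Xi)/n}\ge2\pi e(N+P)$. For $0<t\le T$, add further Gaussian noise of variance $1/t-N$. By (F3),
$$e^{2h(U+\Xi/\sqrt t)/n}\ge2\pi e(1/t+P).$$
By (F2), this is equivalent to
$$\int_0^t\mu(s)\,ds\ge\log(1+Pt)=\int_0^t\frac{P}{1+Ps}\,ds,\qquad 0\le t\le T.\tag{7}$$

Define
$$\alpha(t)=\frac{c(N+P)}{1+Pt},\qquad V_1=cN\beta_T,\qquad G_1=\int_0^T\alpha(t)\,d\bar\beta_t .$$
The integrand $\alpha$ is deterministic and $\int_0^T(1+Pt)^{-2}dt=1/(N+P)$, so $G_1$ has exactly the stated law. Also,
$$G_1=\int_0^T\alpha(t)\,d\beta_t+\int_0^T\alpha(t)(U-\widehat U_t)\,dt .$$

The error $U-\widehat U_t$ is orthogonal to $\widehat U_t$, to $O_t$, and to $\beta_T-\beta_t$. Therefore
$$\mathbb E\langle U,U-\widehat U_t\rangle=n\mu(t),\qquad \mathbb E\langle\beta_T,U-\widehat U_t\rangle=\mathbb E\langle O_t-tU,U-\widehat U_t\rangle=-nt\mu(t).$$
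Since $U$ is independent of $\beta$, it follows that
$$\tfrac1n\mathbb E\langle U+V_1,G_1\rangle=cN\int_0^T\alpha(t)\,dt+\int_0^T\alpha(t)(1-cNt)\mu(t)\,dt.\tag{8}$$

The weight $k(t)=\alpha(t)(1-cNt)$ is nonnegative and decreasing on $[0,T]$. Let $\Delta(t)\ge0$ be the difference between the two sides of (7). Integration by parts gives
$$\int_0^Tk\,d\Delta=k(T)\Delta(T)-\int_0^Tk'(t)\Delta(t)\,dt\ge0 .$$
We may thus replace $\mu(t)$ by $P/(1+Pt)$ to bound (8) from below:
$$\tfrac1n\mathbb E\langle U+V_1,G_1\rangle\ge\int_0^T\alpha(t)\frac{cN+P}{1+Pt}\,dt=c(cN+P).$$
Finally, $\mathbb E\|U+V_1\|^2=\mathbb E\|U\|^2+nc^2N$ and $\mathbb E\|G_1\|^2=nc^2(N+P)$. Expanding the square proves (6). ∎

The next lemma turns a bound on the expected cost into an attack that obeys the almost sure constraint in (1).

**Lemma 2 (Symmetrization through a coupling).** *Fix a code with $M$ messages. Suppose that $(W',X',V,G)$ are jointly distributed so that $(W',X')$ has the law of $(W,X)$, $V$ is independent of $(W',X')$, and $G$ has the nominal law. If*
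$$\mathbb E\|HX'+V-G\|^2\le(1-\kappa)nr^2$$
*for some $\kappa>0$, then some law in $\mathcal S_n(r)$ gives error probability at least $\frac12(\kappa^2-1/M)$.*

*Proof:* Take the quadruple to be independent of $(W,X)$. The event $E=\{\|HX'+V-G\|^2\le nr^2\}$ has probability at least $\kappa$ by Markov's inequality. Set $Z=HX'+V$ on $E$, and $Z=G$ otherwise. Then $P_Z\in\mathcal S_n(r)$.

Write $q'=\mathbb P[E\mid W',X',V]$, and let $q$ be the same function evaluated at $(W,X,V)$. Let $\widetilde W$ be the decoder's output on $HX+HX'+V$. The error probability is at least
$$\mathbb E[q'\mathbf 1\{\widetilde W\ne W\}]\ge\mathbb E[qq'\mathbf 1\{\widetilde W\ne W\}].$$
The triple $((W,X),(W',X'),V)$ has the same law when its first two entries are exchanged. The right side therefore equals
$$\tfrac12\mathbb E\big[qq'(\mathbf 1\{\widetilde W\ne W\}+\mathbf 1\{\widetilde W\ne W'\})\big]\ge\tfrac12\big(\mathbb E[qq']-\mathbb P[W=W']\big).$$
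Given $V$, the variables $q$ and $q'$ are i.i.d. Hence $\mathbb E[qq']=\mathbb E[(\mathbb E[q'\mid V])^2]\ge\kappa^2$. ∎

**Lemma 3 (Two-layer codes).** *Let $H$ have any rank, and let $R>0$. Suppose that some $Q\succeq0$ with $\operatorname{tr}Q\le B$ satisfies*
$$R<J(HQH^T),\qquad\|H\|_{\rm op}^2(B-\operatorname{tr}Q)+\operatorname{dist}(HQ^{1/2},\mathcal A_R)^2>r^2.\tag{9}$$
*Then $R$ is achieved by deterministic codes in which each codeword has energy at most $nB$.*

*Proof:* See Appendix A. ∎

We also record three properties of $\Phi$ that follow from (2). It is continuous, it is nondecreasing in $R$, and it is positive when $P,R>0$. In the last case every maximizer has $\langle g,a\rangle>0$, so $\Phi$ is strictly increasing in $P$.

### B. Proof of Theorem 1: upper bound

Take a sequence of codes achieving a rate $R_0>0$. Fix $0<R<R_0$ and $\Sigma\succ0$ with $\operatorname{BW}(\Sigma,\Sigma_\circ)<r$. Put
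$$N'=\frac1{g^T\Sigma^{-1}g},\qquad P=N'(e^{2R}-1),\qquad U=X^Tv .$$
Then $HX=gU^T$ and $\mathbb E\|U\|^2\le nB$.

*Step 1: the code is decodable in Gaussian noise.* Couple i.i.d. $\mathcal N(0,\Sigma)$ noise $Z$ to $G$, column by column, as in (F1). The event $\|Z-G\|>r\sqrt n$ has vanishing probability. Replacing $Z$ by $G$ on this event gives a law in $\mathcal S_n(r)$. The codes are therefore reliable under i.i.d. $\mathcal N(0,\Sigma)$ noise.

Under that noise, $N'Y^T\Sigma^{-1}g$ is a sufficient statistic of the form $U+\sqrt{N'}\,\Xi$. For large $n$, Fano's inequality and the Gaussian maximum entropy bound give
$$nR\le I(U;U+\sqrt{N'}\,\Xi)\le\tfrac n2\log(1+B/N').$$
In particular, $P\le B$.

*Step 2: the code can be imitated.* Let $a\ne0$ attain $\Phi(P,R)$. Since $ta\in\mathcal E_R$ for $0\le t\le1$, optimality gives $\|a\|^2\le\sqrt P\langle g,a\rangle$. Put
$$c=\frac{\|a\|^2}{\sqrt P\langle g,a\rangle}\in(0,1],\qquad g_1=\frac a{c\sqrt P}.$$
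The vector $g_1$ is the orthogonal projection of $g$ onto the line through $a$.

Apply Lemma 1 with parameters $N',R,c$ to $U'=X'^Tv$, where $(W',X')$ is a copy of $(W,X)$ and $\beta$ is independent of it. The columns of $g_1G_1^T$ are i.i.d. Gaussian with covariance
$$\frac{N'+P}{P}\,aa^T=\frac{aa^T}{1-e^{-2R}}\preceq\Sigma_\circ .$$
Let $G_2$ be an independent Gaussian block whose i.i.d. columns supply the remaining covariance. Set
$$G=g_1G_1^T+G_2,\qquad V=g_1V_1^T+G_2 .$$
Then $G$ has the nominal law, $V$ is independent of $(W',X')$, and
$$HX'+V-G=(g-g_1)U'^T+g_1(U'+V_1-G_1)^T .$$
The two terms are orthogonal. Moreover,
$$\|g_1\|^2(2c-c^2)P=\|a\|^2(2/c-1)=\Phi(P,R).$$
Hence (6) yields
$$\mathbb E\|HX'+V-G\|^2\le n\big(\|g\|^2B-\Phi(P,R)\big).$$
If the factor in parentheses were less than $r^2$, Lemma 2 would keep the error probability bounded away from zero. Thus $\|g\|^2B-\Phi(P,R)\ge r^2$.

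*Step 3: limits.* By convexity of $\operatorname{BW}^2$, moving any member of $\mathcal B$ slightly toward $\Sigma_\circ$ makes its distance from $\Sigma_\circ$ less than $r$. We may therefore let $N'\to N$ and $R\to R_0$. This proves (3) at $R_0$. Since $\Phi(P_{R_0},R_0)>0$, no positive rate is achievable when $\|g\|^2B\le r^2$. ∎

### C. Proof of Theorem 1: lower bound

Let $\|g\|^2B>r^2$. By continuity, there is a largest $R_\star$ satisfying (3), and it is positive. Fix $0<R<R_\star$, choose $P$ with $P_R<P<P_{R_\star}$, and put $Q=Pvv^T$. Then $\operatorname{tr}Q<B$ and
$$J(HQH^T)=\tfrac12\log(1+P/N)>R .$$

If $A\in\mathcal A_R$, then $a=Av$ satisfies $aa^T\preceq AA^T$. Thus
$$1-a^T\Sigma_\circ^{-1}a=\frac{|\Sigma_\circ-aa^T|}{|\Sigma_\circ|}\ge e^{-2R},$$
so $a\in\mathcal E_R$. Also $\|HQ^{1/2}-A\|\ge\|\sqrt Pg-a\|$. By (2), the left side of the second condition in (9) is at least
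$$\|g\|^2B-\Phi(P,R)>\|g\|^2B-\Phi(P_{R_\star},R_\star)\ge r^2 .$$
Lemma 3 shows that $R$ is achievable. ∎

## IV. Conclusion

For rank-one channels with a Gaussian center and no shared randomness, the capacity over a block Wasserstein-∞ ball is determined by two attacks. The jammer can enlarge the noise, which gives the formula of [1], or it can complete a codeword that the noise has partly supplied. The attacks are linked, because a code that withstands the first must be correlated enough with Gaussian noise to make the second cheaper. The capacity at intermediate powers for matrices of higher rank remains open. So do the cases of non-Gaussian centers and of jammers that see the noise causally.

## Appendix A: Proof of Lemma 3

Put $B_0=B-\operatorname{tr}Q$. Concavity gives $f(tK,\Sigma)\ge tf(K,\Sigma)$ for $0\le t\le1$. We can therefore multiply both $Q$ and $B_0$ by a factor slightly below one and keep the strict inequalities in (9), with $B_0$ in place of $B-\operatorname{tr}Q$. After doing so, write
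$$F=HQ^{1/2},\qquad K=FF^T,\qquad b=\|H\|_{\rm op}^2B_0 .$$
Let $A$ be the point of $\mathcal A_R$ nearest to $F$, and put $\Lambda=F-A$. We then have
$$\operatorname{tr}Q+B_0<B,\qquad R<J(K),\qquad s:=\sqrt{b+\|\Lambda\|^2}>r .$$
Throughout, $n$ is large, $\ell=\lceil\sqrt n\rceil$, $\delta=n^{-1/4}$, $M=\lceil e^{nR}\rceil$ and $L=r+\sqrt{\operatorname{tr}\Sigma_\circ}+1$. All asymptotic estimates are uniform over messages and over noise blocks of norm at most $L\sqrt n$.

### 1) The decoding metric

For $\tau>0$, let $\Sigma_*$ minimize $f(K,\cdot)$ over the compact convex set $\mathcal B+\tau\Sigma_\circ$. Each member of this set is $1+\tau$ times a positive definite member of $\mathcal B$. Hence $f(K,\Sigma_*)\ge J(K)/(1+\tau)$. Fix $\tau,\eta>0$ so that $f(K,\Sigma_*)>R+3\eta$.

Put $D=(K+\Sigma_*)^{-1}-\Sigma_*^{-1}\preceq0$. First-order optimality gives
$$\langle D,\Sigma-\Sigma_*\rangle\ge-\tau\langle D,\Sigma_\circ\rangle\ge0\qquad\text{for all }\Sigma\in\mathcal B.\tag{10}$$
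For blocks $\xi,y$ with columns $\xi^{(i)},y^{(i)}$, define
$$\imath(\xi,y)=\sum_{i>\ell}\log\frac{\varphi_{\Sigma_*}(y^{(i)}-F\xi^{(i)})}{\varphi_{K+\Sigma_*}(y^{(i)})}.$$

### 2) The code

Draw i.i.d. pairs $\omega_m=(j_m,\xi_m)$ for $m=1,\dots,M$. The label $j_m$ is uniform on $\{1,\dots,\ell\}$ and independent of $\xi_m\in\mathbb R^{d\times n}$. The first $\ell$ columns of $\xi_m$ are zero. Its other entries are i.i.d. standard Gaussian, conditioned on
$$\|\xi_m\xi_m^T/n-I\|\le\delta.\tag{11}$$
This event has probability tending to one, so the conditioning at most doubles any probability. Before conditioning, $\mathbb E e^{\imath(\xi_m,y)}=1$ for every fixed $y$. Therefore
$$\mathbb P[\imath(\xi_m,y)\ge nt]\le2e^{-nt}.\tag{12}$$

Let $v$ be a unit vector with $\|Hv\|=\|H\|_{\rm op}$, and let $\mathbf e_j$ be the $j$th basis vector of $\mathbb R^n$. The codeword of message $m$ is
$$\sqrt{nB_0}\,v\mathbf e_{j_m}^T+Q^{1/2}\xi_m .$$
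By (11), its energy is at most $nB$. Define
$$u_m=\sqrt{nB_0}\,Hv\mathbf e_{j_m}^T,\qquad x_m=u_m+F\xi_m,\qquad w_m=u_m+\Lambda\xi_m .$$
The received block is $y=x_m+z$. The decoder forms the list
$$\mathcal L(y)=\{m':\imath(\xi_{m'},y)\ge n(R+2\eta)\}$$
and outputs a member that maximizes $\langle y,w_{m'}\rangle$. Ties and empty lists are resolved arbitrarily.

**Lemma 4 (Rivals are nearly orthogonal).** *There is a codebook such that, for every $z$ with $\|z\|\le L\sqrt n$, all but $8\delta M$ messages $m$ satisfy both of the following.*

*(i) $\|\xi_mz^T\|$ and $|\langle u_m,z\rangle|$ are $O(n^{7/8})$.*

*(ii) Every $m'\in\mathcal L(x_m+z)$ other than $m$ has $j_{m'}\ne j_m$ and $\|\xi_m\xi_{m'}^T\|\le n\delta$.*

*Proof:* The ball of radius $L\sqrt n$ has a net of mesh one with $e^{O(n\log n)}$ points. Moving $z$ by at most one changes the quantities in (i), and each $\imath(\xi_{m'},x_m+z)$, by $O(\sqrt n)$. It therefore suffices to prove the claim on the net with the list threshold lowered to $n(R+\eta)$. We show that it fails at a fixed $z$ with probability $e^{-\Omega(n^{5/4})}$. A union bound then finishes the proof.

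For a fixed block $\zeta$ of norm $O(\sqrt n)$, Gaussian tail bounds on the $d^2$ entries give
$$\mathbb P[\|\xi_m\zeta^T\|>n\delta]\le e^{-\Omega(\sqrt n)}\le\delta^2.\tag{13}$$
At most $1/\delta$ columns of $z$ have squared norm above $L^2n\delta$. So $|\langle u_m,z\rangle|\le nL\sqrt{b\delta}$ except with probability $1/(\delta\ell)\le\delta$. Thus (i) fails with probability at most $2\delta$, independently over $m$. It fails for more than $4\delta M$ messages with probability $e^{-\Omega(\delta M)}$.

For (ii), let $\omega=(j,\xi)$ have received codeword $x$, and let $\omega'=(j',\xi')$. Write $\omega\to\omega'$ if
$$\imath(\xi',x+z)\ge n(R+\eta)\quad\text{and}\quad\big(j=j'\ \text{ or }\ \|\xi\xi'^T\|>n\delta\big).$$
Let $\pi(\omega')=\mathbb P_\omega[\omega\to\omega']$, where $\omega$ is a fresh draw. The second requirement and (13) give $\pi(\omega')\le2\delta^2$ for every $\omega'$. The first requirement and (12) give $\mathbb E\,\pi(\omega')\le2e^{-n(R+\eta)}$.

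So $\sum_m\pi(\omega_m)$ has mean at most $4e^{-n\eta}$, and its terms are independent and lie in $[0,2\delta^2]$. The multiplicative Chernoff bound gives
$$\mathbb P\Big[\sum_m\pi(\omega_m)>\delta\Big]\le\Big(\frac{4e^{1-n\eta}}\delta\Big)^{1/(2\delta)}=e^{-\Omega(n^{5/4})}.\tag{14}$$

Now reveal the $\omega_m$ in increasing order. Let $I_m$ indicate that $\sum_{m'<m}\pi(\omega_{m'})\le\delta$ and that $\omega_m\to\omega_{m'}$ for some $m'<m$. Given the past, $I_m=1$ has probability at most $\delta$. Hence $\sum_mI_m$ is stochastically dominated by a binomial variable with parameters $M$ and $\delta$. It exceeds $2\delta M$ with probability $e^{-\Omega(\delta M)}$. The decreasing order handles $m'>m$ in the same way. Outside these two events and the event in (14), at most $4\delta M$ messages violate (ii). ∎

Fix such a codebook.

**Lemma 5 (What the nominal noise supplies).** *With probability tending to one,*
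$$GG^T/n=\Sigma_\circ+o(1)\qquad\text{and}\qquad\max_m\langle G,w_m\rangle\le n\langle\Lambda,A\rangle+o(n).$$

*Proof:* The first claim is the law of large numbers. There are at most $\ell$ distinct blocks $u_m$, so $\max_m\langle G,u_m\rangle=O(\sqrt{n\log n})$ with probability tending to one. This settles the case $\Lambda=0$.

Let $\Lambda\ne0$, and put $\Gamma=\Sigma_\circ-AA^T$, so that $\nabla\Psi(A)=\Gamma^{-1}A$. Since $\Psi(0)=0<R$, the Karush–Kuhn–Tucker conditions hold for the projection of $F$ onto $\mathcal A_R$. They give $\Psi(A)=R$ and $\Lambda=\lambda\Gamma^{-1}A$ for some $\lambda>0$.

The likelihood ratio
$$\rho_m=\prod_{i=1}^n\frac{\varphi_\Gamma(G^{(i)}-A\xi_m^{(i)})}{\varphi_{\Sigma_\circ}(G^{(i)})}$$
has mean one. Thus $\max_m\rho_m\le nM$ with probability at least $1-1/n$. Expand its logarithm using the first claim, (11), and $\Sigma_\circ+AA^T=\Gamma+2AA^T$:
$$\tfrac1n\log\rho_m=R+\tfrac1n\langle G,\Gamma^{-1}A\xi_m\rangle-\langle\Gamma^{-1}A,A\rangle+o(1).$$
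The left side is at most $R+o(1)$ for every $m$. Cancelling $R$ and multiplying by $n\lambda$ gives $\langle G,\Lambda\xi_m\rangle\le n\langle\Lambda,A\rangle+o(n)$. ∎

### 3) The error probability

Take any law in $\mathcal S_n(r)$, and realize its coupling $(Z,G)$ independently of $W$. Condition on a value of $G$ satisfying Lemma 5 and on $Z=z$. Then $\|z-G\|\le r\sqrt n$ and $\|z\|\le L\sqrt n$. Let $m$ satisfy (i) and (ii) for this $z$, and put $y=x_m+z$.

*The message $m$ is in the list.* Let $\widehat\Sigma=\frac1n\sum_{i>\ell}z^{(i)}z^{(i)T}\preceq zz^T/n$. By (i), (11) and $D\preceq0$,
$$\tfrac1n\imath(\xi_m,y)=f(K,\Sigma_*)+\tfrac12\langle D,\widehat\Sigma-\Sigma_*\rangle+o(1)\ge f(K,\Sigma_*)+\tfrac12\langle D,zz^T/n-\Sigma_*\rangle+o(1).$$
By (F1), $\operatorname{BW}(zz^T/n,\Sigma_\circ)\le r+o(1)$. By compactness, $zz^T/n$ is then within $o(1)$ of $\mathcal B$. So (10) gives $\frac1n\imath(\xi_m,y)\ge R+3\eta-o(1)$, and $m\in\mathcal L(y)$.

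*The message $m$ has the highest score.* By (i) and (11),
$$\langle y,w_m\rangle=n\big(b+\langle F,\Lambda\rangle\big)+o(n).$$
For any other $m'\in\mathcal L(y)$, property (ii) gives $\langle x_m,w_{m'}\rangle=o(n)$. Also $\|w_{m'}\|=\sqrt n\,(s+o(1))$. Lemma 5 and the Cauchy–Schwarz inequality give
$$\langle y,w_{m'}\rangle=\langle G,w_{m'}\rangle+\langle z-G,w_{m'}\rangle+o(n)\le n\big(\langle\Lambda,A\rangle+rs\big)+o(n).$$
The first score exceeds the second by at least
$$n\big(b+\|\Lambda\|^2-rs\big)-o(n)=ns(s-r)-o(n)>0 .$$
So $m$ is decoded correctly. The error probability is at most $8\delta$ plus the probability that Lemma 5 fails. Neither term depends on the noise law, and both vanish. ∎

## Appendix B: Proof of Theorem 2

### 1) Converse

The truncation argument in Step 1 of Section III-B does not use the rank of $H$. It shows that a reliable sequence of codes remains reliable under i.i.d. $\mathcal N(0,\Sigma)$ noise, whenever $\Sigma\succ0$ and $\operatorname{BW}(\Sigma,\Sigma_\circ)<r$. Its rate is therefore at most $\max_Qf(HQH^T,\Sigma)$. By continuity this bound extends to every positive definite $\Sigma\in\mathcal B$, so $C\le C^{\rm iid}$.

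Next let $0<R<C(B,r)$, and regard $U=HX$ as a vector in $\mathbb R^{nd}$. The nominal noise is the sum of white noise of variance $\sigma^2$ and an independent Gaussian block $G_2$. Fano's inequality and data processing give $I(U;U+\sigma\Xi)\ge nR$ for large $n$.

Apply Lemma 1 in dimension $nd$ with noise variance $\sigma^2$, rate $R/d$ and $c=e^{-R/d}$. Then $P=\sigma^2(e^{2R/d}-1)$, and $G_1$ is white with variance $\sigma^2$. The saving in (6) is
$$nd(2c-c^2)P\ge nd\,cP=2nd\,\sigma^2\sinh(R/d)\ge2n\sigma^2R .$$
Put $V=V_1+G_2$ and $G=G_1+G_2$. Since $\mathbb E\|U\|^2\le n\|H\|_{\rm op}^2B$, Lemma 2 forces $\|H\|_{\rm op}^2B-2\sigma^2R\ge r^2$. This proves (5).

### 2) Achievability

Suppose that $\|H\|_{\rm op}^2B>r^2$. Take $Q=\epsilon I$ with $\epsilon>0$ so small that $\|H\|_{\rm op}^2(B-\epsilon d)>r^2$. Since $\mathcal B$ is bounded and $H\ne0$, we have $J(HQH^T)>0$. Lemma 3 gives $C>0$.

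Finally, let $Q$ attain $C^{\rm iid}(B,r)$, and put $F=HQ^{1/2}$. Then
$$C^{\rm iid}\le f(FF^T,\Sigma_\circ)\le\frac{\|F\|^2}{2\sigma^2}.$$
Every $A\in\mathcal A_R$ has $\|A\|^2\le\operatorname{tr}\Sigma_\circ$. Under the last hypothesis of the theorem, therefore,
$$\operatorname{dist}(F,\mathcal A_R)\ge\sqrt{2\sigma^2C^{\rm iid}}-\sqrt{\operatorname{tr}\Sigma_\circ}>r ,$$
and Lemma 3 achieves every $R<C^{\rm iid}$. That hypothesis holds for all large $B$, because $\mathcal B$ is bounded and $H\ne0$, so that $C^{\rm iid}(B,r)\to\infty$. ∎
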